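# Fingerprints Are Enough: Tight Communication Bounds for Jaccard KNN Graphs at Low Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract**—GoldFinger builds K-Nearest-Neighbor (KNN) graphs from short fingerprints, each computed once from a single profile. We ask whether any algorithm can move fewer bits. Fix $k$ and a target expected quality $q\in(0,1)$. Consider datasets of $n$ users whose exact KNN graph has average Jaccard similarity at least $\mu$, where $\mu$ is small enough and $n$ is then large enough, and let

$$b^*=\frac{\ln n\,\log_2(1/\mu)}{2\mu\,(q-1-\ln q)}.$$

We prove that two machines holding half of the users each must exchange $\Theta(nb^*)$ bits in the worst case, even if they compress profiles jointly and use any number of rounds. The constants depend only on a positive lower bound on $q$. Exchanging fingerprints is therefore optimal up to a constant, although interaction is known to save a logarithmic factor on a single pair of profiles. The same bound holds for the product of passes and memory in streaming. When profiles have equal size and are accessed through adaptive yes/no questions, one profile at a time, we obtain the exact leading constant. The threshold is $b^*$ bits per user, and a subsampled, compressed variant of GoldFinger attains it.

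**Index Terms**—KNN graphs, fingerprint, Jaccard similarity, communication complexity

## 1 Introduction

A KNN graph links each user of a dataset to the $k$ users that resemble it most. When users are described by sets of items, resemblance is usually measured by Jaccard's index. On large datasets, much of the cost of building the graph lies in moving these sets between memories and machines.

GoldFinger [9] attacks this cost directly. It hashes each profile into a short bit array, a *Single Hash Fingerprint* (SHF), and builds the graph from these arrays alone. Its authors argue that greedy search has little left to give and that shrinking the data is the better investment. Their evidence is mostly experimental, and it leaves open how far any method can go.

There are good reasons to expect that fingerprints can be beaten. An algorithm could compress many profiles together, learn its hash function as it runs, or refine only the promising candidates. For one pair of sets, interaction provably wins: two parties can intersect sets of size $s$ with $O(s)$ bits [6], [11], avoiding the logarithmic cost per item that a fingerprint pays.

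In this paper, we show that this saving disappears when the pairs have to be *found*. Our results are worst-case bounds for fixed $k$ and $q$, in the regime where the average neighbor similarity $\mu$ is small and $n$ is large compared with $1/\mu$.

We make four contributions: (1) we prove that any two-machine protocol of quality $q$ exchanges $\Omega(nb^*)$ bits, which is tight and extends to multi-pass streaming (Theorem 3, Corollary 1); (2) we derive this from a general theorem on short, weakly dependent strings, which says that the information needed to find a correlated pair is governed by a *one-way* data processing constant, whatever the number of rounds (Theorem 2); (3) for equal-size profiles queried one at a time, we prove that adaptivity does not even improve the leading constant (Theorem 4); (4) we show that compressed SHFs attain this constant (Theorem 1).

We review earlier work in Sec. 2, and present the problem and the upper bound in Sec. 3. Sec. 4 sets up the lower bounds, Sec. 5 treats two machines, Sec. 6 gives the exact constant, and Sec. 7 concludes.

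## 2 Related work

Minwise hashing [5] and its $b$-bit version [13] are the standard summaries for Jaccard's index. Pagh, Stöckel and Woodruff [17] prove lower bounds on summaries for set intersection. Other lower bounds cover sketches of all pairwise distances [16], compressed nearest neighbor structures [12], and the communication between one query and a database [3]. In information theory, Tuncel [19] determines how many records can be identified from their compressed versions, and strong converses are known for such systems [21]. These results concern summaries fixed in advance or a single query. They do not cover interaction between two halves of a dataset.

The closest work is on interactive estimation of a correlation between two strings. Hadar, Liu, Polyanskiy and Shayevitz [10] show that one-way protocols are optimal for unbiased bits and Gaussians. Liu [14] shows that this fails for sparse strings, which is the case relevant to Jaccard's index: interaction saves a logarithmic factor. Their bounds for interactive protocols rely on a symmetric data processing constant, which misses that factor. To our knowledge, no earlier published bound recovers it for the search problem.

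Our planted pair game is a version of Valiant's light bulb problem [20]. Dagan and Shamir [8] study its communication cost when the parties hold different samples of all the strings. Here they hold different strings.

We borrow several tools. The strong data processing constant comes from [1], [2], and Lemma 4 is a pointwise form of the usual argument for its tensorization. Lemma 3 is a standard comparison of divergences [18]. We count threshold functions as in [7], and obtain a direct sum by conditioning as in [4]. The upper bound combines SHFs with subsampling [5] and compressed bit arrays [15].

## 3 Problem, Intuition, and Approach

### 3.1 Notations and problem definition

Each of $n$ users has a nonempty profile $P_u$, and $J(u,v)=|P_u\cap P_v|/|P_u\cup P_v|$. Following [9], $avg\_sim(\widehat G)$ is the average of $J$ over the edges of a graph $\widehat G$ that gives each user $k$ neighbors. If $G$ is an exact KNN graph, then

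$$quality(\widehat G)=avg\_sim(\widehat G)/avg\_sim(G).$$

Let $\mathcal D$ be the class of datasets with $avg\_sim(G)\ge\mu$. Let $\mathcal D_=$ be the subclass in which all profiles have the same size. An algorithm *has quality $q$* on a class if its expected quality is at least $q$ on every dataset of the class.

Algorithms have shared randomness and unlimited computation. They know all parameters, including the item universe and the common profile size. Their cost is the maximum over all inputs. We use two models.

- **Two machines.** Alice holds $\lfloor n/2\rfloor$ profiles and Bob holds the rest. They exchange bits in any number of rounds, and the transcript determines $\widehat G$.
- **Adaptive fingerprints.** A coordinator asks arbitrary yes/no questions, each about a single profile and chosen in view of all previous answers. The cost is the largest number of questions asked about one user.

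An ordinary $b$-bit fingerprint is an adaptive fingerprint of cost $b$.

We write $\varphi(x)=x-1-\ln x$, so that $b^*=\ln n\log_2(1/\mu)/(2\mu\varphi(q))$. The phrase *for small $\mu$ and large $n$* means that $\mu$ is below a threshold depending on the other fixed parameters, and that $n$ is above a threshold that also depends on $\mu$. Entropy $H$, mutual information $I$ and divergence $D$ are in nats.

### 3.2 Intuition

An optimal fingerprint samples about $\ln n/\mu$ items and spends $\log(1/\mu)$ bits on each to avoid collisions. On a known pair, interaction removes the second factor, because each side describes only the items that the other side might still have. Our hard profiles have size $O(\ln n/\mu)$, so by [6] the exact similarity of any given pair costs far less than $b^*$ bits. The lower bound cannot come from adding up the costs of the $kn$ edges.

To use this shortcut, however, Alice needs to know for whom she is tailoring her message. We track the *evidence* that each side has about a planted pair. Bob's evidence is bounded by a simple linear test on his profile, and Alice can compute that test. If she has revealed little about her own profile, very few of Bob's users pass it. She can aim it at the right user only if her own evidence is already large. The same holds with the roles exchanged, so neither side can be the first to gain large evidence.

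### 3.3 Compressed Single Hash Fingerprints

Let profiles have size $s$. Fix $q'\in(q,1)$ and set

$$N=\left\lceil\frac{\ln n}{2\mu\varphi(q')}\right\rceil,\qquad\lambda=\frac{\mu}{\ln(1/\mu)},\qquad M=\lceil N/\lambda\rceil.$$

We assume $s\ge N$. Otherwise we first replace each item by $\lceil N/s\rceil$ copies, which preserves $J$.

One fully random hash function discards each item with probability $1-N/s$, and otherwise sends it to a uniform position among $M$. The bit array $B_u$ marks the positions hit by $P_u$. It is reset to zero if it has more than $(1+\mu)N$ ones. We store its rank among the possible arrays, which takes at most $1+(1+\mu)N\log_2(eM/N)$ bits. Each user $u$ receives the $k$ neighbors with the largest counts $N_{uv}=\|B_u\textbf{ AND }B_v\|_1$.

**Theorem 1.** *Fix $k$, $q\in(0,1)$ and $\eta>0$. For small $\mu$ and large $n$, compressed SHFs of at most $(1+\eta)b^*$ bits have quality $q$ on $\mathcal D_=$. On all of $\mathcal D$, $b$-bit minwise hashing reaches quality $q$ with at most $(2+\eta)b^*$ bits per user.*

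*Proof.* Taking $q'$ close to $q$ gives the stated length. Let $t_{uv}=|P_u\cap P_v|/s$. For large $n$ and every $\theta>0$,

$$\mathbb E N_{uv}\ge(1-2\lambda)Nt_{uv},\qquad\mathbb E e^{\theta N_{uv}}\le e^{(e^\theta-1)N(t_{uv}+2\lambda)}.\tag{1}$$

For the first bound, a common item is kept with probability $N/s$. It then collides with another common item with probability at most $\lambda$, and a reset has probability $o(1)$ by Chebyshev's inequality.

For the second, $N_{uv}$ is at most the number of kept common items plus the number of items of $P_v\setminus P_u$ that land on a one of $B_u$. Given the hash values on $P_u$, the latter is a sum of independent indicators with mean at most $2\lambda N$.

By (1) and Jensen's inequality,

$$\mathbb E\max_{v\ne u}\big[\theta N_{uv}-(e^\theta-1)N(t_{uv}+2\lambda)\big]\le\ln n.$$

Match the true neighbors $v$ of $u$ bijectively with the selected neighbors $v'$, taking $v'=v$ whenever $v$ is selected. Then $N_{uv'}\ge N_{uv}$, and so

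$$\mathbb E\,t_{uv'}\ge\frac{\theta(1-2\lambda)t_{uv}-2\mu\varphi(q')}{e^\theta-1}-2\lambda.\tag{2}$$

Recall that $J=t/(2-t)$. If $t_{uv}\le\sqrt\mu$, take $\theta=\ln(1/q')$ and put $\omega=\theta/(e^\theta-1)\in(q',1)$. Since $\varphi(q')/(e^\theta-1)=\omega-q'$, we obtain, as $\mu\to0$,

$$\mathbb E J(u,v')\ge(\omega-o(1))J(u,v)-(\omega-q'+o(1))\mu.\tag{3}$$

If $t_{uv}>\sqrt\mu$, take $\theta=\mu^{1/4}$ in (2) to get $\mathbb Et_{uv'}\ge(1-o(1))t_{uv}$. Convexity of $t/(2-t)$ gives $\mathbb EJ(u,v')\ge(1-o(1))J(u,v)$, so (3) holds again. Averaging (3) and using $avg\_sim(G)\ge\mu$ yields quality at least $q'-o(1)>q$.

For minwise hashing, take $2N$ independent samples and hash each to $\lceil\log_2(1/\lambda)\rceil$ bits. The number of agreements is binomial with parameter between $J$ and $J+\lambda$. Thus (1) holds with $2N$ and $J$ in place of $N$ and $t$, and $\theta=\ln(1/q')$ gives (3) directly. □

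## 4 Lower Bound Setup

### 4.1 The planted pair game

A *source* is a distribution $\pi_{XY}$ on finite alphabets, with dependent components and marginals $\pi_X,\pi_Y$ of full support. Define

$$w(x,y)=\frac{\pi_{XY}(x,y)}{\pi_X(x)\pi_Y(y)},\qquad\chi^2=\mathbb E_{\pi_X\otimes\pi_Y}w^2-1.$$

On strings, $w$ denotes the product over coordinates. For a law $\nu$ of $X$, let $\bar\nu$ be the law of $Y$ obtained through $\pi_{Y|X}$. The *one-way constant* $\sigma\le1$ is the least number such that

$$D(\bar\nu\|\pi_Y)\le\sigma D(\nu\|\pi_X)\quad\text{for all }\nu,\tag{4}$$

and such that the same holds with $X$ and $Y$ exchanged.

In the game, Alice holds strings $X_1,\dots,X_m$ and Bob holds $Y_1,\dots,Y_m$, all of length $d$. Under the law $\mathbb Q$, all symbols are independent, with laws $\pi_X$ and $\pi_Y$. Under $\mathbb P_{uv}=w(X_u,Y_v)\,\mathbb Q$, the pair $(X_u,Y_v)$ has law $\pi_{XY}^{\otimes d}$ instead.

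A uniform pair $(u,v)$ is planted, and the inputs are drawn from $\mathbb P_{uv}$. The players may use shared and private coins. Their transcript $\Pi$ determines a list of pairs, and they *win* if it contains $(u,v)$.

### 4.2 Datasets

Fix $k$, $0<q_0\le q<1$ and $0<\zeta\le q_0/16$. Set

$$\Delta=\frac{2\mu(1-q)}{1-7\zeta},\qquad p=2q\mu-4\zeta\Delta,\qquad p_1=p+\Delta=2\mu+3\zeta\Delta.$$

Then $q_0\mu\le p<p_1\le3\mu$. We use the symmetric binary source with $\pi_X(1)=\pi_Y(1)=p$ and $\pi_{XY}(1,1)=pp_1$. For small $\mu$, it satisfies $w\le W:=3/q_0$ and $\chi^2=\Delta^2/(1-p)^2$. The order of magnitude in the next lemma is that of Liu's one-way bound [14].

**Lemma 1.** *As $\mu\to0$, this source has $\sigma\le(1+o(1))\,p_1\varphi(p/p_1)/\ln(1/p)$.*

*Proof.* Identify Bernoulli laws with their means, and let $\ell=\ln(1/p)$. An input law $x$ gives the output law $y=p+\Delta(x-p)/(1-p)$. Note that $D(p_1\|p)=(1+o(1))p_1\varphi(p/p_1)=\Theta(\mu)$.

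If $x\ge\ell^{-2}$, convexity gives $D(y\|p)\le xD(p_1\|p)$, while $D(x\|p)\ge x\ln(x/p)-x\ge x(\ell-2\ln\ell-1)$. This gives the claimed ratio.

If $x<\ell^{-2}$, then $D(y\|p)\le(y-p)^2/(p(1-p))=O(\mu)(x-p)^2$. Also $D(x\|p)\ge(x-p)^2/(2\max(x,p))\ge\ell^2(x-p)^2/2$. The ratio is $O(\mu/\ell^2)$, which is of smaller order. □

Let $n'=\lfloor n/2\rfloor$, $m=\lceil\zeta n'\rceil$, $C=400W/\zeta^2$ and $d=\lfloor C\ln m/\chi^2\rfloor$. We draw a dataset over a pool of $d$ items as follows.

1. Draw $k$ independent uniform partial matchings, called *layers*, between Alice's $n'$ users and $n'$ of Bob's. Each has $n'-m+1$ edges.
2. Give each user a *base set* that contains each item independently with probability $p(1-p_1)/(1-p)$.
3. Give each user one *link set* per layer, containing each item independently with probability $z=p\Delta/(1-2p+pp_1)$. Users matched in a layer share their link set for that layer. All sets are otherwise independent.
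4. A profile is the union of the user's base and link sets. If it is smaller than $s=\lceil(1+2\mu^{1/3})pd\rceil$, pad it to size $s$ with items private to that user.

The probabilities are chosen so that, for an edge of one layer, the two sets "base set ∪ link set of that layer" have joint law $\pi_{XY}^{\otimes d}$.

**Lemma 2.** *For small $\mu$ and large $n$, an algorithm of quality $q$ on $\mathcal D_=$ yields a protocol for the game, in the same model and at no greater cost, that lists at most $2km$ pairs and wins with probability at least $2\zeta$.*

*Proof.* Since $z=O(\mu^2)$, a profile contains each pool item with probability $p(1+O(\mu))$. By Chernoff's bound, all padded profiles have size $s$ with probability $1-o(1)$.

Two non-adjacent users share each item with probability $p^2(1+O(\mu))$. For users adjacent in exactly one layer, this probability is $pp_1(1+O(\mu))$. In both cases, the overlap deviates from its mean by $\zeta\Delta pd/4$ with probability at most $2\exp(-\zeta^2\Delta^2d/(96W))\le2m^{-4}$. Hence, with probability $1-o(1)$, all these similarities lie within $\zeta\Delta/2$ of $p/2$ and $p_1/2$, respectively. The expected number of pairs adjacent in several layers is $O(1)$, so they change averages by $o(1)$.

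The layers fill a fraction $1-\zeta-o(1)$ of the $kn$ neighbor slots. With probability $1-o(1)$, we therefore have

$$avg\_sim(G)\ge(p_1-2\zeta\Delta)/2-o(1)>\mu,$$

and the dataset lies in $\mathcal D_=$. Let $F$ be the fraction of layer edges that appear in $\widehat G$ in at least one direction. Then

$$q\mu-o(1)\le\mathbb E\,avg\_sim(\widehat G)\le(p+\zeta\Delta+\Delta\,\mathbb EF)/2+o(1).$$

Thus $\mathbb EF\ge3\zeta-o(1)$, and in some layer $i$ the expected fraction found is at least $2\zeta$.

To play the game, use shared coins to draw the other layers and $n'-m$ edges of layer $i$. This leaves $m$ users unmatched in layer $i$ on each side of the matching. We call them the *contestants*. Each takes one input string as the union of its base set and its $i$-th link set. All other link sets are drawn with shared coins. The base sets of the other users are drawn privately by their owner, or by the coordinator.

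Run the algorithm, and list the pairs of contestants from opposite sides that are adjacent in $\widehat G$. The dataset has the law described above, and the planted pair is a uniformly marked edge of layer $i$. □

### 4.3 Evidence and linear tests

**Lemma 3.** *Let $\nu,\pi$ be distributions with $\nu/\pi\le M$, and let $D=D(\nu\|\pi)$. Then*

$$\mathbb E_\nu(\nu/\pi)^{\theta}\le e^{\theta(1+\theta)M^\theta D}\quad(\theta>0),\qquad\mathbb E_\nu(\nu/\pi)^{-\theta}\le e^{-\theta(1-\theta)M^{-\theta}D}\quad(0<\theta<1).$$

*Proof.* Let $g=1\pm\theta$. The functions $x^g-1-g(x-1)$ and $x\ln x-x+1$ vanish at $1$, together with their first derivatives. The ratio of their second derivatives is $g(g-1)x^{g-1}$, which is at most $g(g-1)M^{g-1}$ on $(0,M]$. Integrate twice, take the $\pi$-expectation at $x=\nu/\pi$, and use $1+y\le e^y$. □

From now on the shared coins are fixed. Under $\mathbb Q$, the inputs of Alice and Bob remain independent given the transcript. For a set $A$ of coordinates, with complement $\bar A$, define the *evidence* about $(u,v)$ by

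$$\alpha^A=\mathbb E_{\mathbb Q}[w(X_u,Y_v)\mid\Pi,X_u,Y_v^A],\qquad\beta^A=\mathbb E_{\mathbb Q}[w(X_u,Y_v)\mid\Pi,X_u^A,Y_v].$$

These are likelihood ratios. For any event $\mathcal E$ determined by $(\Pi,X_u,Y_v^A)$,

$$\mathbb P_{uv}(\mathcal E)=\mathbb E_{\mathbb Q}[\alpha^A\mathbf 1_{\mathcal E}],\tag{5}$$

and likewise for $\beta^A$. As the transcript grows, $\alpha^A$ changes only when Bob speaks, and $\beta^A$ only when Alice speaks.

For $j\in\bar A$, let $\nu_j$ be the $\mathbb Q$-law of $X_{u,j}$ given $\Pi$, $X_u^A$ and the earlier symbols of $X_u$. Define

$$r_j=\frac{\bar\nu_j}{\pi_Y},\qquad R(y)=\prod_{j\in\bar A}r_j(y_j),\qquad h=\prod_{j\in\bar A}\frac{\nu_j(X_{u,j})}{\pi_X(X_{u,j})},\qquad V=\sum_{j\in\bar A}D(\nu_j\|\pi_X).$$

The ratio $h$ measures what has been revealed about $X_u$, and $R$ is the linear test of Sec. 3.2, written multiplicatively. All four objects depend only on $(\Pi,X_u)$, and not on $v$. Let $\pi_{\min}$ be the smallest marginal probability of the source. Applying Lemma 3 one coordinate at a time gives

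$$\mathbb E_{\mathbb Q}\big[h^{-\theta}\exp\big(\theta(1-\theta)\pi_{\min}^\theta V\big)\big]\le1\qquad(0<\theta<1).\tag{6}$$

**Lemma 4.** *For every protocol, $\ \mathbb E_{\mathbb P_{uv}}\left[\dfrac{\beta^A}{w(X_u^A,Y_v^A)\,R(Y_v)}\right]\le1$.*

*Proof.* Condition on $\Pi$, $X_u^A$ and $Y_v=y$. Under $\mathbb P_{uv}$, the string $X_u^{\bar A}$ equals $x$ with probability

$$\frac{w(X_u^A,y^A)}{\beta^A}\prod_{j\in\bar A}\nu_j(x_j)w(x_j,y_j),$$

where $\nu_j$ is evaluated at the earlier symbols of $x$. The conditional expectation is therefore the sum, over strings $x$ of positive probability, of $\prod_j\nu_j(x_j)w(x_j,y_j)/r_j(y_j)$. Each factor sums to one over $x_j$, because $r_j(y_j)=\sum_{x_j}\nu_j(x_j)w(x_j,y_j)$. Sum from the last coordinate to the first. □

A *threshold set* has the form $\{y:\prod_jr_j(y_j)>\vartheta\}$ with $r_j\ge0$ and $\vartheta>0$. It is a linear threshold function of the $O(d)$ indicators $\mathbf 1[y_j=y']$. There are at most $2^{(N+1)^2}$ threshold functions of $N$ bits [7]. So the family $\Phi$ of threshold sets on a given set of coordinates satisfies

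$$\ln|\Phi|=O(d^2).\tag{7}$$

Finally, we use the following fact. If $O_t$ is a growing sequence of observations and $Z$ is a discrete variable, then

$$1/\Pr(Z\mid O_t)\ \text{ is a supermartingale with respect to }(Z,O_t).\tag{8}$$

Indeed, by Bayes' rule, the expected ratio of consecutive terms is the sum of $\Pr(o\mid O_t)$ over the next observations $o$ that are compatible with $Z$.

## 5 Lower Bound Results

### 5.1 Finding a pair costs one-way information

Let $\mathcal I=I(\Pi;X_u)+I(\Pi;Y_v)$ be the information revealed about the planted strings. It is computed under $\mathbb P_{uv}$, and averaged over $(u,v)$ and the shared coins. Let $\ell=\max(2,\ln(1/\pi_{\min}))$.

**Theorem 2.** *For all $W,C\ge1$ there is $c>0$ with the following property. Fix a source with $w\le W$ and $\sigma\ell\le c$, and let $d\le C\ln m/\chi^2$. Every protocol that exchanges at most $m^2$ bits and lists at most $m^{5/4}$ pairs satisfies*

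$$\Pr[\text{win}]\le\frac{\sigma\,\mathcal I}{c\ln m}+o(1),$$

*where $o(1)\to0$ as $m\to\infty$, uniformly over protocols.*

*Proof.* Pad the protocol to $T=m^2$ steps. A subscript $t$ refers to the first $t$ steps. Set

$$L=\lceil16C\rceil,\qquad\kappa=16L,\qquad a=C+2,\qquad\Lambda=\frac{\ln m}{12\kappa^2W^\kappa\sigma}.$$

If $c$ is small enough, then $\Lambda\ge2a\ell\ln m$.

Call an event *rare* if its $\mathbb Q$-probability is at most $m^{-a}$. Since $\mathbb E_{\mathbb Q}w(X_u,Y_v)^2=(1+\chi^2)^d\le m^C$, Cauchy–Schwarz shows that a rare event has $\mathbb P_{uv}$-probability at most $1/m$.

Split the coordinates into $L$ *blocks* of nearly equal size. For each block $A$, we have $\mathbb E_{\mathbb P_{uv}}w(X_u^A,Y_v^A)=(1+\chi^2)^{|A|}=O(m^{1/16})$. At a cost of $o(1)$ in probability, we may therefore assume

$$w(X_u^A,Y_v^A)\le m^{1/8}\quad\text{for every block }A.\tag{9}$$

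The pair is *exposed* at time $t$ if $\alpha_t^A$ or $\beta_t^A$ exceeds $m^{1/2}$ for some block $A$. By (9), it is not exposed at time $0$. A run is *costly* if, for some block and some time, $h_t>e^\Lambda$ or the symmetric quantity for $Y_v$ exceeds $e^\Lambda$.

**Step 1: costly runs.** Fix a block. By (8), $1/h_t$ is a $\mathbb Q$-supermartingale. So it is rare that $h_t>e^\Lambda$ for some $t$ while $h_T<e^\Lambda m^{-a}$.

Let $\tilde h$ be defined like $h_T$, but with conditional laws taken under $\mathbb P_{uv}$. Under $\mathbb P_{uv}$,

$$\mathbb E[h_T/\tilde h]\le1,\qquad\mathbb E[1/\tilde h]\le1,\qquad\mathbb E\ln\tilde h=I(\Pi;X_u^{\bar A}\mid X_u^A)\le I(\Pi;X_u).$$

The first bound gives $\tilde h\ge h_T/m$ with probability at least $1-1/m$. The other two give $\mathbb E\max(\ln\tilde h,0)\le I(\Pi;X_u)+1$. Since $e^\Lambda m^{-a-1}\ge e^{\Lambda/2}$, Markov's inequality yields

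$$\mathbb P_{uv}\big[\max_th_t>e^\Lambda\big]\le2I(\Pi;X_u)/\Lambda+o(1).$$

Summing over blocks and both sides, costly runs have probability at most $2L\mathcal I/\Lambda+o(1)$. For small $c$, this is within the bound of the theorem. It remains to show that the other winning runs have probability $o(1)$.

**Step 2: winning without exposure.** By (5), the probability that the planted pair is listed but never exposed is at most $m^{-2}\cdot m^{1/2}\cdot m^{5/4}=o(1)$.

**Step 3: moving to a time that Alice can recognize.** Consider a run that is not costly and is first exposed at time $t$. By symmetry, suppose that Alice sent bit $t$. Then $\beta_t^A>m^{1/2}$ for some block $A$, and every $\alpha^{A'}$ has stayed at most $m^{1/2}$ through time $t$.

For this block $A$, let $\tau_i$ be the first time at which $h\ge m^{i/16}$, or $\infty$ if there is none. Thus $\tau_0=0$. Let $i$ be the largest index with $\tau_i\le t$. Then $h_t\le m^{1/16}h_{\tau_i}$ and $i\le16\Lambda/\ln m$. The number of possible choices of $(A,i)$ does not depend on $m$, so we may fix one. Put $\tau=\min(\tau_i,T)$.

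Under $\mathbb P_{uv}$, the posterior probability of the true $X_u^{\bar A}$ given $(\Pi_t,X_u^A,Y_v)$ is

$$\pi_X(X_u^{\bar A})\,w(X_u,Y_v)\,h_t/\beta_t^A.$$

By (8), $\beta_t^A/h_t$ is a $\mathbb P_{uv}$-supermartingale with respect to $(\Pi_t,X_u,Y_v)$. Except with probability $m^{-1/16}$, it never grows by more than a factor $m^{1/16}$ after time $\tau$. We may thus assume

$$\beta_\tau^A>m^{3/8},\qquad h_\tau\le e^\Lambda,\qquad\alpha_\tau^{A'}\le m^{1/2}\ \text{ for all blocks }A'.\tag{10}$$

The time $\tau$ depends only on the transcript and $X_u$. Consider the protocol in which Alice announces, at each step, whether $\tau$ has been reached, and which halts when it has. This protocol does not depend on $v$. We mark its quantities with a prime and compare them with the original ones.

- The evidence $\alpha^{A'}$ of the new protocol equals $\alpha_\tau^{A'}$, because Alice's announcements do not change it.
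- We have $h'/h_\tau=1/\mathbb Q(\tau=t\mid\Pi_t,X_u^A)$ at $t=\tau$. Its $\mathbb Q$-mean is at most $T+1$, so $h'\le m^{a+3}h_\tau$ outside a rare event.
- The process $\beta_t^A$ is a $\mathbb Q$-martingale with mean one and values in $[0,W^d]$. By (5) and the maximal inequality,
$$\mathbb E_{\mathbb P_{uv}}[\beta_\tau^A/\beta'^A]\le\mathbb E_{\mathbb Q}\max_t\beta_t^A\le1+d\ln W=O(\ln m).$$

By the last point and (10), we may assume $\beta'^A>m^{5/16}$.

**Step 4: the partner passes a selective test.** Apply Lemma 4 to the new protocol. Together with (9) and Markov's inequality, it lets us assume $R'(Y_v)>m^{1/8}$. Hence, for some block $A'\ne A$, the string $Y_v^{A'}$ lies in the threshold set

$$S=\Big\{y:\prod_{j\in A'}r_j'(y_j)>m^{1/(8L)}\Big\}.$$

Apply (6) with $\theta=1/\ell$, for which $(1-\theta)\pi_{\min}^\theta\ge1/6$. Outside a rare event,

$$V'\le6(\ln h'+a\ell\ln m)\le6\big(\Lambda+(a+3+a\ell)\ln m\big)\le12\Lambda.$$

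Since $r_j'\le W$, Lemma 3 with $\theta=\kappa-1$ and (4) give

$$\mathbb E_{\pi_Y}(r_j')^\kappa\le\exp\big(\kappa^2W^\kappa\sigma D(\nu_j'\|\pi_X)\big).$$

By Markov's inequality, the measure of $S$ under the product of the $\pi_Y$ is at most

$$m^{-\kappa/(8L)}\exp(12\kappa^2W^\kappa\sigma\Lambda)=1/m.$$

**Step 5: few users pass any such test.** Fix $A'$, and replace $S$ by the empty set whenever its measure exceeds $1/m$. The set $S$ is still determined by $(\Pi',X_u)$.

For a fixed set of measure at most $1/m$, the number $Z$ of Bob's strings whose block $A'$ falls in it satisfies $\mathbb E_{\mathbb Q}e^Z\le e^{e-1}$. The expected maximum of $Z$ over all such threshold sets is therefore at most $\ln|\Phi|+e-1$, which is $O(\ln^2m)$ by (7). By (5),

$$\frac1m\sum_v\mathbb P_{uv}\big[Y_v^{A'}\in S,\ \alpha_\tau^{A'}\le m^{1/2}\big]\le\frac{m^{1/2}}m\,\mathbb E_{\mathbb Q}\#\{v:Y_v^{A'}\in S\}=o(1).$$

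A union bound over the boundedly many choices of side, $A$, $i$ and $A'$ completes the proof. □

### 5.2 Two machines

**Theorem 3.** *For every $q_0\in(0,1)$ there is $c_0>0$ such that the following holds. Fix $k$ and $q\in[q_0,1)$. For small $\mu$ and large $n$, every two-machine algorithm of quality $q$ on $\mathcal D_=$ exchanges at least $c_0nb^*$ bits.*

*Proof.* Use the datasets of Sec. 4.2 with $\zeta=q_0/16$, so that $W$, $C$ and $c$ depend only on $q_0$. Lemma 1 gives $\sigma\ell=O(\mu)$. Suppose that the algorithm exchanges at most $T$ bits. If $T>m^2$ we are done. Otherwise Theorem 2 applies to the protocol of Lemma 2, and we need only bound $\mathcal I$.

Let $\Omega$ consist of the layers, all link sets and the algorithm's shared coins. The base sets $E_x$ of the users $x$ are independent given $\Omega$, so

$$\sum_xI(\Pi;E_x\mid\Omega)\le H(\Pi\mid\Omega)\le T.$$

The planted pair is uniform among at least $n/4$ disjoint edges, and the run of the algorithm does not depend on which edge is marked. Therefore

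$$I(\Pi;E_u\mid\Omega,u,v)+I(\Pi;E_v\mid\Omega,u,v)\le4T/n.$$

Let $Z$ be the link set of the marked edge, so that $X_u=E_u\cup Z$ and $Y_v=E_v\cup Z$. The shared coins of the game and $(u,v)$ determine all of $\Omega$ except $Z$ and the $i$-th link sets of the other contestants. The latter are independent of $(X_u,Y_v)$, so conditioning on them cannot decrease either term of $\mathcal I$. By the chain rule, conditioning on $Z$ decreases each term by at most $H(Z)$. Thus

$$\mathcal I\le4T/n+2H(Z).$$

Now $H(Z)\le dz\ln(e/z)=O(\ln m\,\ln(1/\mu))$, so $\sigma H(Z)/\ln m=O(\mu)$. Lemma 2 and Theorem 2 give

$$2\zeta\le\frac{4\sigma T}{cn\ln m}+O(\mu)+o(1),$$

and hence $T\ge c\zeta n\ln m/(4\sigma)$.

Finally, $\Delta\le4\mu(1-q)$ and $\varphi(q)\ge(1-q)^2/2$ imply

$$p_1\varphi(p/p_1)\le\Delta^2/p\le32\mu\varphi(q)/q_0.$$

By Lemma 1, $\ln m/\sigma\ge q_0b^*/32$ for small $\mu$ and large $n$. □

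The bound is tight up to a constant on both $\mathcal D_=$ and $\mathcal D$. Alice sends the fingerprints of Theorem 1, and Bob announces the graph. The announcement takes $O(kn\log n)$ bits, a vanishing fraction of $nb^*$ as $\mu\to0$.

### 5.3 Memory and passes

**Corollary 1.** *Under the assumptions of Theorem 3, suppose that an algorithm of quality $q$ on $\mathcal D_=$ reads the profiles in $r$ sequential passes, keeps at most $S$ bits between profiles, and writes the graph to a write-only output. Then $rS\ge c_0nb^*/4$.*

*Proof.* Alice and Bob simulate the algorithm with at most $2rS$ bits. They then announce the edges they have produced, using $O(kn\log n)\le c_0nb^*/2$ bits. Apply Theorem 3. □

A single pass that stores all fingerprints matches this bound up to a constant, given access to the shared hash function.

## 6 Going Beyond: the Exact Constant

When each question concerns a single profile, all $2m$ strings remain independent under $\mathbb Q$ given the transcript. This lets us dispense with blocks and with the constant they cost.

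**Theorem 4.** *Fix $k$ and $q,\eta\in(0,1)$. For small $\mu$ and large $n$, every adaptive fingerprint of quality $q$ on $\mathcal D_=$ has cost greater than $(1-\eta)b^*$.*

*Proof.* Use Sec. 4.2 with $q_0=q$. As $\zeta\to0$, we have $p_1/\mu\to2$ and $p/p_1\to q$. By Lemma 1, we can fix $\zeta$ so that $\log_2m/\sigma\ge(1-\eta/2)b^*$ for small $\mu$ and large $n$.

Put $\gamma=\eta/12$. By Lemma 2, it suffices to consider a deterministic protocol that lists at most $2km$ pairs and asks at most $b=(1-6\gamma)\log_2m/\sigma$ questions per user. We show that it wins with probability $o(1)$. We use Sec. 4.3 with $A=\emptyset$, write $\alpha_{uv},\beta_{uv}$ for the evidence, and set

$$K=m^{1-\gamma},\qquad S=\{y:R(y)>m^{1-2\gamma}\}.$$

**Step 1: a fresh partner fails the test.** Under $\mathbb Q$, draw a string $Y'$ from $X_u$ through $\pi_{Y|X}$, independently of everything else. Given $\Pi$ and the earlier coordinates of $(X_u,Y')$, the symbol $Y'_j$ has law $\bar\nu_j$. Lemma 3 and (4) therefore give

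$$\mathbb E_{\mathbb Q}\big[R(Y')^\theta\exp\big(-\theta(1+\theta)W^\theta\sigma V\big)\big]\le1.\tag{11}$$

Once the other strings are fixed, the protocol partitions the values of $X_u$ into at most $2^b$ cells, and $1/h$ is the probability of the cell that contains $X_u$. Hence $\mathbb E_{\mathbb Q}h\le2^b$.

Apply Markov's inequality to this bound, to (6) and to (11). With probability $1-m^{-\Omega(1)}$,

$$\ln R(Y')\le\frac{(1+\theta)W^\theta}{(1-\theta)\pi_{\min}^\theta}\,\sigma\,(b\ln2+2\gamma\ln m)+\gamma\ln m.$$

As $\theta\to0$, the right side tends to at most $(1-3\gamma)\ln m$. A small fixed $\theta$ thus gives $\mathbb Q[Y'\in S]=m^{-\Omega(1)}$.

**Step 2: the true partner behaves like a fresh one.** For a fixed $S_0\in\Phi$, let

$$Z_v=\mathbb E_{\mathbb Q}[w(X_u,Y_v)\mathbf 1_{S_0}(Y_v)\mid\Pi,X_u]\le\alpha_{uv},\qquad z_0=\mathbb Q[Y'\in S_0\mid X_u].$$

The $Y_v$ are independent both given $X_u$ and given $(\Pi,X_u)$. Hence

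$$\mathbb E_{\mathbb Q}\Big[\prod_v(1+Z_v/K)\,\Big|\,X_u\Big]=(1+z_0/K)^m\le e^{mz_0/K}.$$

Since $1+x\ge e^{x/2}$ on $[0,1]$, the variable

$$\Psi(S_0)=\frac1K\Big(\frac12\sum_vZ_v\mathbf 1[\alpha_{uv}\le K]-mz_0\Big)$$

satisfies $\mathbb E_{\mathbb Q}e^{\Psi(S_0)}\le1$. It follows that $\mathbb E_{\mathbb Q}\max_{S_0}\Psi(S_0)\le\ln|\Phi|$. The set $S$ is determined by $(\Pi,X_u)$, so we may evaluate at $S_0=S$. By Step 1 and (7),

$$\frac1m\sum_v\mathbb P_{uv}[Y_v\in S,\ \alpha_{uv}\le K]\le2\,\mathbb Q[Y'\in S]+\frac{2K\ln|\Phi|}m=m^{-\Omega(1)}.$$

Lemma 4 gives $\mathbb P_{uv}[\beta_{uv}>K,\ Y_v\notin S]\le m^{-\gamma}$. Therefore

$$\frac1m\sum_v\mathbb P_{uv}[\beta_{uv}>K,\ \alpha_{uv}\le K]=m^{-\Omega(1)}.\tag{12}$$

**Step 3: neither side goes first.** Initially $\alpha_{uv}=\beta_{uv}=1$. Only answers about $u$ change $\beta_{uv}$, and only answers about $v$ change $\alpha_{uv}$. If $\beta_{uv}$ is the first to exceed $K$, then the event in (12) occurs for the protocol halted after its $i$-th question about $u$, for some $i\le b$. The other case is symmetric.

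Since $b=O(\ln m)$, a union bound shows that both quantities stay at most $K$ with probability $1-o(1)$. By (5), the probability of winning in that case is at most $2km\cdot K/m^2=o(1)$. □

Theorems 3 and 4 hold even if the algorithm knows the distribution of the dataset. In particular, tuning a hash function to the expected item frequencies, in the spirit of AdaptHash [9], cannot beat these worst-case bounds. It may of course help on particular datasets.

## 7 Conclusion

For fixed $k$ and $q$, small $\mu$ and large $n$, we have shown that building a Jaccard KNN graph costs $\Theta(nb^*)$ bits of communication in the worst case. Joint compression and unlimited interaction improve on fingerprints by at most a constant factor. When equal-size profiles are queried one at a time, compressed SHFs are optimal including the leading constant.

Our bounds count bits and say nothing about running time. The constant $c_0$ is small, and we do not know the exact constant for two machines. It also remains open whether interaction helps when $k$ grows with $n$ or with $1/\mu$.
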